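\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{On the Hardness of Column-restricted and Priority Covering\\ with Totally Unimodular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chakrabarty, Grant and K\"onemann conjectured that a column-restricted covering integer program (CCIP) can be approximated within a constant times the integrality gap of its underlying 0,1-program. We show that the conjecture fails even when this gap is $1$. Unless NP has subexponential-time algorithms, column-restricted and priority covering programs with a totally unimodular underlying matrix have no polynomial-time $(\log\log n)^{\theta}$-approximation, for some $\theta>0$. They have no constant-factor approximation even in quasi-polynomial time.

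The hard matrices are the transposes of tree cover matrices. We therefore also rule out a constant factor for the Demand MultiCut problem on trees, a question left open by Batra, Garg and Kumar. For this problem the bound is tight up to the value of $\theta$.
\end{abstract}

\section{Introduction}

A \emph{0,1-covering integer program} (0,1-CIP) consists of a 0,1-matrix $A$ with $n$ columns and non-negative integral vectors $b,c,d$. It reads
\[
\min\{c^Tx \,:\, Ax\ge b,\ 0\le x\le d,\ x \mbox{ integer}\}.
\]
Its \emph{integrality gap} $\gamma$ is the largest ratio, over all $b,c,d$, between this optimum and that of the LP relaxation. If $A$ is totally unimodular (TU), then $\gamma=1$ and the program can be solved exactly \cite{Sc}. We ask how much of this good behaviour survives when the columns are given capacities.

\medskip\noindent
{\bf Column-restricted and priority programs.}
Give each column $j$ a supply $s_j$. Multiplying column $j$ of $A$ by $s_j$ turns the 0,1-CIP into a \emph{column-restricted} one (CCIP). In the related \emph{priority} program (PCIP), each row $i$ has a priority $\pi_i$. Column $j$ \emph{covers} row $i$ if $A_{ij}=1$ and $s_j\ge\pi_i$, and we seek a cheapest set of columns that covers all rows.

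Chakrabarty, Grant and K\"onemann \cite{CGK} gave an $O(\gamma+\omega)$-approximation for CCIPs, where $\omega$ is the loss incurred in rounding the LP relaxation of the PCIP. They conjectured that the second term is unnecessary, so that an $O(\gamma)$-approximation always exists. They singled out TU matrices as a basic unresolved case. There the conjecture predicts a constant factor.

\medskip\noindent
{\bf Multicut on rooted trees.}
Let $T$ be a rooted tree with $n$ edges, and suppose we are given \emph{requests}, each of which is a path from a vertex of $T$ to one of its descendants. Let $A$ be the request-edge incidence matrix. It is the transpose of the tree cover matrix of \cite{CGK}, and hence TU. We call its PCIP \emph{priority multicut}. Its CCIP, with $d=1$, is the \emph{Demand MultiCut} problem of Batra, Garg and Kumar \cite{BGK}: buy a cheapest set of edges so that every request sees a total supply at least as large as its demand.

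We show that neither problem has a constant-factor approximation. Thus the conjecture is false already for $\gamma=1$. The failure is not a weakness of one relaxation, since our bound applies to all algorithms.

\subsection{Related work}

Every CCIP admits a logarithmic approximation \cite{KY}. The paper \cite{CGK} gives constant factors for line cover and for unweighted tree cover, and proves that priority tree cover is APX-hard. Chan, Grant, K\"onemann and Sharpe \cite{CGKS}, building on Varadarajan's quasi-uniform sampling \cite{Va}, obtained a constant factor whenever $A$ is a network matrix. By Seymour's theorem, the only other infinite family of building blocks for TU matrices is that of transposed network matrices \cite{Sc}. Our matrices belong to it.

Batra, Garg and Kumar \cite{BGK} met Demand MultiCut in their work on weighted flow time. They point out that the method of \cite{CGKS} does not give a constant for it, and leave the general problem open. For binary trees they give a constant-factor approximation in time polynomial in $n$, $2^{H}$ and $\rho$. Here $H$ is the height of the tree after suppressing vertices of degree two, and $\rho$ is the spread of the cost-to-supply ratios. We are not aware of any earlier super-constant hardness for CCIPs or PCIPs over TU matrices.

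Our reduction starts from a gap problem on hypergraphs that goes back to Khot's quasi-random PCP \cite{Kh} and was developed by Khot and Saket \cite{KS}. Hair and Sahai \cite{HS} adapt these PCPs to prove hardness of the same gap problem with a general density parameter.

\subsection{Technical Contributions and Formal Statement of Results}

Logarithms are binary unless written $\ln$, and $\nu$ denotes the size of a 3SAT formula. Our hardness assumption is a consequence of the Exponential Time Hypothesis.

\begin{theorem}\label{thm:main}
Assume $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{\nu^\varepsilon})$. There is a constant $\theta>0$ such that neither priority multicut nor Demand MultiCut has a polynomial-time $(\log\log n)^\theta$-approximation. Neither has a constant-factor approximation in quasi-polynomial time.

This remains true on binary trees with $O(\log n)$ branching vertices on each root-leaf path. For Demand MultiCut it remains true if the algorithm may ignore the upper bounds $x\le d$.
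\end{theorem}

\begin{corollary}
Under the same assumption, CCIPs have no $O(\gamma)$-approximation, even when the underlying matrix is totally unimodular.
\end{corollary}

Some complexity assumption is needed here, as the conjecture holds trivially if $\mathrm{P}=\mathrm{NP}$. Theorem \ref{thm:main} also shows that the dependence on $\rho$ in the algorithm of \cite{BGK} cannot be made polylogarithmic. A short sampling argument shows that its ratio has the right order, up to the exponent.

\begin{theorem}\label{thm:alg}
Priority multicut and Demand MultiCut have randomized polynomial-time $O(\log\log n)$-approximation algorithms.
\end{theorem}

\paragraph{The reduction.}
An \emph{$r$-uniform hypergraph} $(V,\E)$ is a multiset $\E$ of $r$-tuples of vertices. It is \emph{regular} if each of the $r$ entries of a random hyperedge is uniformly distributed on $V$. For $S\subseteq V$, let $\mu(S)=|S|/|V|$, and let $\beta(S)$ be the fraction of hyperedges that have all their entries in $S$. The following unconditional statement is our main technical contribution.

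\begin{theorem}\label{thm:red}
Given a regular $r$-uniform hypergraph $(V,\E)$, positive integers $k,K$ and a rational $p\in(0,1)$, one can construct a priority multicut instance whose optimum $\opt$ satisfies the following.
\begin{itemize}
\item[a)] If some $S\subseteq V$ has $\mu(S)\le p$ and $\beta(S)\ge (\ln K)/k$, then $\opt\le 2$.
\item[b)] If every $S\subseteq V$ with $\mu(S)\le Kp$ has $\beta(S)\le 1/(4k)$, then $\opt\ge K/4$.
\end{itemize}
The running time is polynomial in $(|V|+|\E|+1)^{(34r)^{2k}}$ and in the lengths of $K$ and $p$.
\end{theorem}

The idea is as follows. A request picks one vertex from each of $k$ hyperedges. It is covered either by buying one of these vertices, or by buying an \emph{exemption} for the whole $k$-tuple of hyperedges. In case a) we buy $S$ everywhere, and few tuples need an exemption. The danger in case b) is a solution that buys \emph{all} vertices in, say, the first of the $k$ positions.

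We defeat such solutions by hiding the positions. The $k$ vertices are written along one leaf-root path of an auxiliary tree, among random decoys, and priorities ensure that only this path is useful to the request. A solution must decide on an edge of $T$ knowing only the symbols above that edge, and we show that it cannot tell the path from the decoys.

Unfolding an on-line game into a tree is familiar from the study of Burling-type graphs \cite{KW}. Our second-moment bound is modelled on the detection of a hidden path in a tree \cite{ACHZ}.

\paragraph{The source of hardness.}
We apply Theorem \ref{thm:red} to the following hypergraphs.

\begin{theorem}\label{thm:pcp}
For every $\varepsilon>0$ there is an integer $r$ with the following property. Given a 3SAT formula of sufficiently large size $\nu$ and a power of two $q$ with $2\le q\le\log\nu$, one can construct in time $2^{O(\nu^\varepsilon)}$ a regular $r$-uniform hypergraph such that:
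\begin{itemize}
\item[a)] if the formula is satisfiable, some $S$ has $\mu(S)\le 2/q$ and $\beta(S)\ge q^{-r+1/2}$;
\item[b)] otherwise, every $S$ has $\beta(S)\le\mu(S)^r+q^{-r}$.
\end{itemize}
\end{theorem}

This is a variant of the results in \cite{Kh,KS,HS}, and we do not claim it as new in kind. We need the arity to stay constant while $q$ grows, so we include a proof. It follows Khot's plan of combining the minimum distance problem, a low-degree test and Fourier analysis.

\section{From Hypergraphs to Priority Multicut}\label{sec:red}

This section proves Theorem \ref{thm:red}.

\subsection{The instance}

Put $\Delta=34r$ and $h=2k$. Let $\D$ be the complete $\Delta$-ary tree of height $h$, with its leaves at height $0$. We list the \emph{nodes} of $\D$ in post-order, so that each node comes directly after all its descendants. Let $v^+$ be the successor of $v$ in this list. The successor of the root is a dummy called $\mathit{end}$. The \emph{ancestors} of a leaf are the $h$ internal nodes above it.

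Internal nodes carry \emph{symbols} from $V\cup\{\bot\}$. A \emph{history before $v$} assigns a symbol to every internal node that precedes $v$. A history before $\mathit{end}$ is \emph{complete}. For a complete history $\sigma$ we write $\sigma_v$ for its symbol at $v$, and $\sigma_{<v}$ for its part before $v$. Let $\lambda$ be the distribution on symbols given by
\[
\lambda(\bot)=\frac12,\qquad \lambda(a)=\frac1{2|V|}\quad(a\in V).
\]
We also write $\lambda$ for the product distribution on histories.

\medskip\noindent
{\bf\em The tree.}
The tree $T$ has a \emph{state} $(v,\sigma)$ for each node $v$, including $\mathit{end}$, and each history $\sigma$ before $v$. Its root is the state of the first leaf of $\D$. Fix an order on $\E^k$. The states are joined as follows.
\begin{itemize}
\item If $\ell$ is a leaf of $\D$, then $(\ell,\sigma)$ is joined to $(\ell^+,\sigma)$ by a path. It consists of the \emph{exemption edges} $f(\ell,\sigma,w)$, $w\in\E^k$, in the fixed order.
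\item If $v$ is internal, then for each symbol $a$ a \emph{symbol edge} $g(v,\sigma,a)$ joins $(v,\sigma)$ to $(v^+,\sigma a)$.
\end{itemize}

\noindent
{\bf\em Supplies and costs.}
Order the pairs $(\ell,w)$ lexicographically, and number them with strictly \emph{decreasing} positive integers $\pi(\ell,w)$, ending with $1$. The supply of $f(\ell,\sigma,w)$ is $\pi(\ell,w)$. For $a\in V$, the supply of $g(v,\sigma,a)$ is the largest $\pi(\ell,w)$ with $\ell$ below $v$. Edges $g(v,\sigma,\bot)$ have supply $0$. For a leaf $\ell$ and a node $v$ of height $i\ge1$, the costs are
\[
c\big(f(\ell,\sigma,w)\big)=\frac{K\,\lambda(\sigma)}{\Delta^h\,|\E|^k},
\qquad
c\big(g(v,\sigma,a)\big)=\frac{\lambda(\sigma)}{p\,h\,\Delta^{h-i}\,|V|}.
\]

\noindent
{\bf\em Requests.}
Let $\ell$ be a leaf and $\sigma$ a complete history. Read the symbols at the ancestors of $\ell$ from the bottom up and delete every $\bot$. We say that $(\ell,\sigma)$ \emph{matches} $w=(e_1,\dots,e_k)\in\E^k$ if exactly $k$ symbols remain and the $j$th of them is a vertex of $e_j$, for all $j$. For each such triple we create a request of priority $\pi(\ell,w)$. Its path starts with the edge $f(\ell,\sigma_{<\ell},w)$ and descends to the state $(\mathit{end},\sigma)$.

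Since $\D$ has at most $2\Delta^h$ nodes, the construction meets the stated time bound.

\begin{lemma}\label{lem:cover}
The request $(\ell,\sigma,w)$ is covered by $f(\ell,\sigma_{<\ell},w)$, by the edges $g(v,\sigma_{<v},\sigma_v)$ for which $v$ is an ancestor of $\ell$ and $\sigma_v\ne\bot$, and by no other edge.
\end{lemma}
\begin{proof}
All later exemption edges on the path have supply less than $\pi(\ell,w)$. The symbol edges on the path belong to the internal nodes $v$ that follow $\ell$. If such a $v$ is an ancestor of $\ell$ and $\sigma_v\neq\bot$, its edge has supply at least $\pi(\ell,w)$. If $v$ is not an ancestor of $\ell$, then every leaf below $v$ follows $\ell$, and the supply is too small.
\end{proof}

Edges of supply $0$ are useless, so we consider only solutions $C$ that avoid them. Such a solution is described by the sets
\[
S(v,\sigma)=\{a\in V: g(v,\sigma_{<v},a)\in C\},\qquad
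W(\ell,\sigma)=\{w\in\E^k: f(\ell,\sigma_{<\ell},w)\in C\}.
\]
Draw $\sigma$ from $\lambda$. Let $\bar w$ be the expectation of $|W(\ell,\sigma)|/|\E|^k$ for a uniform leaf $\ell$. Let $\bar\mu_i$ be the expectation of $\mu(S(v,\sigma))$ for a uniform node $v$ of height $i$, and let $\bar\mu$ be the average of $\bar\mu_1,\dots,\bar\mu_h$. The costs were chosen so that
\begin{equation}\label{eq:cost}
c(C)=K\bar w+\bar\mu/p .
\end{equation}

\subsection{Completeness}

Let $S$ be as in part a). Take $S(v,\sigma)=S$ everywhere. Let each $W(\ell,\sigma)$ consist of the tuples in which no hyperedge lies inside $S$. If $w$ is not exempt, then some $e_j$ lies inside $S$, and any request with this $w$ is covered by the edge of its $j$th symbol. So the solution is feasible. We have $\bar\mu\le p$ and $\bar w=(1-\beta(S))^k\le 1/K$. By \eqref{eq:cost} the cost is at most $2$.

\subsection{Soundness}

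Assume the hypothesis of part b), and fix a feasible solution $C$. Call an internal node $v$ \emph{heavy} if $\mu(S(v,\sigma))>Kp$, and \emph{light} otherwise. This depends only on $\sigma_{<v}$.

\paragraph{Step 1: Planting a request.}
Choose a leaf $\ell$ and a tuple $w=(e_1,\dots,e_k)\in\E^k$ uniformly and independently. Generate a complete history $\sigma$ in post-order. An internal node that is not an ancestor of $\ell$ draws a fresh symbol from $\lambda$. At an ancestor $v$ of $\ell$ we proceed as follows.
\begin{enumerate}
\item If $v$ is heavy, or all $k$ hyperedges have been examined, or we are already stuck, set $\sigma_v=\bot$.
\item Otherwise examine the first hyperedge $e_j$ not yet examined. If it lies inside $S(v,\sigma)$, set $\sigma_v=\bot$ and declare that we are \emph{stuck}. If not, let $\sigma_v$ be the first vertex of $e_j$ outside $S(v,\sigma)$.
\end{enumerate}
A hyperedge has no influence before it is examined. So at that moment it is uniform in $\E$, conditioned on everything that has happened.

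Suppose that we never get stuck and that at most $k$ of the $2k$ ancestors of $\ell$ are heavy. Then $(\ell,\sigma)$ matches $w$, and $C$ contains none of the symbol edges that cover this request. Lemma \ref{lem:cover} forces $w\in W(\ell,\sigma)$. Therefore
\begin{equation}\label{eq:three}
1\le \Pr[w\in W(\ell,\sigma)]+\Pr[\mbox{stuck}]+\Pr[\mbox{more than $k$ ancestors are heavy}].
\end{equation}
No ancestor of $\ell$ precedes $\ell$. Given $\ell$, the history $\sigma_{<\ell}$ thus has law $\lambda$ and is independent of $w$, so the first term equals $\bar w$. Hyperedges are examined only at light nodes, so the second term is at most $k\cdot 1/(4k)=1/4$.

\paragraph{Step 2: The planted path is hidden.}
To bound the last term we compare the planted history with $\lambda$.

\begin{lemma}\label{lem:hide}
Let $v$ be an internal node. Conditioned on $\ell$ lying below $v$, the law of $\sigma_{<v}$ is within total variation distance $1/8$ of $\lambda$.
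\end{lemma}
\begin{proof}
For a fixed leaf $\ell$ below $v$, let $P_\ell$ be the law of $\sigma_{<v}$ given $\ell$. By the chain rule, its density with respect to $\lambda$ is
\[
L_\ell=\prod_u R_{\ell,u},\qquad R_{\ell,u}=\frac{P_\ell[\sigma_u\mid\sigma_{<u}]}{\lambda(\sigma_u)},
\]
where $u$ ranges over the ancestors of $\ell$ strictly below $v$. (Put $R_{\ell,u}=1$ if $\sigma_{<u}$ has probability zero under $P_\ell$.) Under $\lambda$, each $R_{\ell,u}$ has conditional expectation $1$ given $\sigma_{<u}$.

We also have $R_{\ell,u}\le 2r$. This is clear if $\sigma_u=\bot$. A symbol $a\in V$ can be written at $u$ only if a freshly examined hyperedge contains $a$. By regularity, this has conditional probability at most $r/|V|=2r\lambda(a)$.

Let $\ell,\ell'$ be leaves below $v$ that have $J$ common ancestors strictly below $v$. Compute $\Ex_\lambda[L_\ell L_{\ell'}]$ by integrating out the symbols from last to first. A common ancestor contributes a factor of at most $2r$, and any other node contributes $1$. Hence $\Ex_\lambda[L_\ell L_{\ell'}]\le(2r)^J$.

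The density of the law in the lemma is the average $L$ of the $L_\ell$. Two independent uniform leaves below $v$ satisfy $\Pr[J\ge j]\le\Delta^{-j}$, and so
\[
\Ex_\lambda[L^2]\le\sum_{j\ge0}(2r/\Delta)^j=\frac{17}{16}.
\]
Since $\Ex_\lambda[L]=1$, the total variation distance is $\frac12\Ex_\lambda|L-1|\le\frac12\sqrt{1/16}=\frac18$.
\end{proof}

\paragraph{Step 3: Counting heavy ancestors.}
The ancestor of $\ell$ at height $i$ is a uniform node of that height. Under $\lambda$, such a node is heavy with probability at most $\bar\mu_i/(Kp)$, by Markov's inequality. By Lemma \ref{lem:hide}, in the planted experiment it is heavy with probability at most $1/8+\bar\mu_i/(Kp)$. So the expected number of heavy ancestors is at most $2k\,(1/8+\bar\mu/(Kp))$, and the last term of \eqref{eq:three} is at most $1/4+2\bar\mu/(Kp)$. Altogether,
\[
\frac12\le\bar w+\frac{2\bar\mu}{Kp}\le\frac{2\,c(C)}{K},
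\]
where we used \eqref{eq:cost}. Thus $c(C)\ge K/4$, and Theorem \ref{thm:red} is proved. \hfill$\square$

\section{Hard Hypergraphs}\label{sec:pcp}

This section proves Theorem \ref{thm:pcp}. Its notation is independent of Section \ref{sec:red}. We use two known results.

\begin{fact}[{\cite[Section 3]{BGLR}, building on \cite{AK}}]\label{fact:code}
A 3SAT formula can be mapped in deterministic polynomial time to a binary linear code with the following property. If the formula is satisfiable, some nonzero codeword has relative weight at most $1/4$. Otherwise every nonzero codeword has relative weight at least $1/3$.
\end{fact}

This is the reduction of \cite{BGLR} over $\F_2$, run with a base code whose nonzero words have relative weight in $[17/36,1/2]$. The two bounds it gives are $(1/2)^2$ and $\frac32(17/36)^2>1/3$.

\begin{fact}[{\cite[Theorem 1.5]{HKSS}}]\label{fact:ldt}
There is an absolute constant $\tau>0$ such that the following holds for every finite field $\F$, all $m$ and $D$, and all $\epsilon>\epsilon_0>(D/|\F|)^\tau$. Let $f:\F^m\to\F$, and assign a univariate polynomial of degree at most $D$ to each line in $\F^m$. Suppose that the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $\epsilon$. Then some $m$-variate polynomial of degree at most $D$ agrees with $f$ on at least an $\epsilon-\epsilon_0$ fraction of $\F^m$.
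\end{fact}

\noindent
{\bf\em Parameters.}
Let $D=2g+1\ge3$ be a constant, to be chosen large in terms of $\varepsilon$. Put
\[
r=2D+3,\qquad q=2^\kappa,\qquad \zeta=q^{-4r^2},\qquad Q=2^{\lceil\log^2\nu\rceil},
\]
and let $\F$ be the field with $Q$ elements. We call a quantity \emph{negligible}, and write $\negl$, if it is $\nu^{-\omega(1)}$. Any polynomial in $\nu$ divided by a fixed positive power of $Q$ is negligible, whereas $1/\zeta$ is only polylogarithmic in $\nu$. Let $\Po_a$ be the space of polynomials over $\F$ in $a$ variables with total degree at most $D$. We view matrices as linear maps, so that they can be composed with polynomials.

\subsection{A test for nonzero polynomials}

A \emph{linear test} draws $t$ random points of $\F^m$ together with a system of homogeneous linear equations in $t$ unknowns. A polynomial \emph{passes} if its values at the points solve the system.

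\begin{lemma}\label{lem:test}
If $D$ is large enough, the formula can be turned into a linear test with $m=O(\nu^{\varepsilon/2})$ and $t=O(\kappa)$ such that:
\begin{itemize}
\item[a)] if the formula is satisfiable, some nonzero $P\in\Po_m$ passes with probability at least $q^{-1/2}$;
\item[b)] otherwise, every nonzero $P\in\Po_m$ passes with probability at most $\zeta^3$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j=O(\log D)$ be least with $(4/3)^j\ge48r^2$. Take the $j$-fold tensor power of the code in Fact \ref{fact:code}, and let $\mathcal C$ be its span over $\F$. Minimum distance is multiplicative under tensor products. It is also unchanged by passing to $\F$, as one sees by expanding a word in an $\F_2$-basis of $\F$. So $\mathcal C$ has length $M=\nu^{O(\log D)}$, and the two weight bounds become $4^{-j}$ and $3^{-j}$.

Put $m_0=\lceil M^{1/g}\rceil$, $N=m_0^g$ and $m=3+2gm_0$. Then $m=O(\nu^{\varepsilon/2})$ for large $D$. Split the $m$ variables into $D$ blocks, the first of size $3$ and the others of size $m_0$.

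For $P\in\Po_m$, $i\in\{1,2,3\}$ and $\xi,\xi'\in\F$, let $P_i(\xi,\xi')$ be the value of $P$ at the following point. Its first block is the $i$th unit vector. Its next $g$ blocks are the vectors $(\xi^{am_0^b})_{0\le a<m_0}$ for $b=0,\dots,g-1$. Its last $g$ blocks are formed in the same way from $\xi'$. Call $P$ \emph{multilinear} if it is a linear form in each block. Writing exponents in base $m_0$ shows that $P\mapsto(P_1,P_2,P_3)$ is a linear bijection from multilinear polynomials to triples of polynomials in $\F[X,X']$ of degree less than $N$ in each variable.

Fix distinct $\xi_1,\dots,\xi_M\in\F$. Let $\W$ be the space of polynomials $w(X)$ of degree less than $M$ with $(w(\xi_i))_i\in\mathcal C$. Writing $w=\sum_{b<N}w_bX^b$, describe $\W$ by $N$ equations $\sum_b h_{ab}w_b=0$, where $0\le a<N$. Put
\[
\Psi(X,X')=\sum_{a,b}h_{ab}\,X^{N-b}X'^{\,a}.
\]
The coefficient of $X^N$ in $\Psi w$ is $\sum_aX'^{\,a}\sum_bh_{ab}w_b$. Hence a polynomial $w$ of degree less than $N$ lies in $\W$ if and only if
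\begin{equation}\label{eq:ident}
\Psi w=P_2+X^{N+1}P_3
\end{equation}
for some $P_2,P_3$ of degree less than $N$ in each variable. Moreover, $w=0$ forces $P_2=P_3=0$.

The test makes the following checks, with uniform and independent random choices.
\begin{enumerate}
\item For each block, $P(\dots,ax+x',\dots)=aP(\dots,x,\dots)+P(\dots,x',\dots)$. Here $a\in\F$, the vectors $x,x'$ in that block, and the common contents of the other blocks are all random.
\item For random $\xi,\xi'$, both $P_1(\xi,\xi')=P_1(\xi,0)$ and $\Psi(\xi,\xi')P_1(\xi,0)=P_2(\xi,\xi')+\xi^{N+1}P_3(\xi,\xi')$.
\item For each of $\kappa4^{j-1}$ random indices $i\le M$, $P_1(\xi_i,0)=0$.
\end{enumerate}

In case a), let $P_1=w\in\W$ interpolate a nonzero word of relative weight at most $4^{-j}$, and take $P_2,P_3$ from \eqref{eq:ident}. The corresponding multilinear $P$ always passes checks 1 and 2. It passes check 3 with probability at least $(1-4^{-j})^{\kappa4^{j-1}}\ge q^{-1/2}$, since $1-x\ge4^{-x}$ on $[0,1/2]$.

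In case b), let $P\ne0$. By the Schwartz--Zippel lemma, $P$ passes with negligible probability unless check 1 holds identically, which makes $P$ multilinear. It then passes with negligible probability unless check 2 holds identically, which makes $P_1$ a nonzero member of $\W$. In that case it passes check 3 with probability at most $(1-3^{-j})^{\kappa4^{j-1}}\le q^{-(4/3)^j/4}\le\zeta^3$.
\end{proof}

\subsection{The hypergraph}

Put $\ell=D(t+1)$ and $u=(D+1)(t+1)=t+\ell+1$. Call a tuple of matrices $\Lambda_1,\dots,\Lambda_r\in\F^{u\times\ell}$ \emph{good} if
\begin{itemize}
\item the last $\ell+1$ rows of each $\Lambda_i$ have rank $\ell$, and
\item for any $D+1$ of the matrices, the annihilators of their column spaces together span $(\F^u)^*$.
\end{itemize}
Each annihilator has dimension $t+1$, and a random square matrix is singular with probability at most $2/Q$. So a uniformly random tuple is good except with negligible probability.

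\begin{lemma}\label{lem:info}
If $D+1$ matrices $\Lambda_i$ satisfy the two conditions above, then $\alpha\in\Po_u$ is determined by the $D+1$ polynomials $\alpha\circ\Lambda_i$.
\end{lemma}
\begin{proof}
Choose coordinates on $\F^u$ in $D+1$ groups, so that the $i$th column space is defined by setting the $i$th group to zero. A monomial of degree at most $D$ misses some group, and so its coefficient can be read off from the corresponding restriction.
\end{proof}

The vertex set is $V=\F^{m\times\ell}\times\Po_\ell^*$, where $\Po_\ell^*$ is the dual space. A random hyperedge is drawn as follows.
\begin{enumerate}
\item Run the test of Lemma \ref{lem:test}. Let $Y\in\F^{m\times u}$ have the $t$ query points as its first columns, followed by $\ell+1$ uniformly random columns. Let $\A\subseteq\Po_u$ be the subspace of polynomials whose values at the first $t$ unit vectors solve the equations of the test. Thus $P$ passes if and only if $P\circ Y\in\A$.
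\item Choose a uniformly random good tuple $\Lambda_1,\dots,\Lambda_r$, and put $z_i=Y\Lambda_i$.
\item Choose $y_1,\dots,y_r\in\Po_\ell^*$ uniformly subject to
\begin{equation}\label{eq:dual}
\sum_{i=1}^r y_i(\alpha\circ\Lambda_i)=0\qquad\mbox{for all }\alpha\in\A.
\end{equation}
The hyperedge is $\big((z_1,y_1),\dots,(z_r,y_r)\big)$.
\end{enumerate}

Since $u=O(\log\log\nu)$, all these choices are described by $O(\nu^\varepsilon)$ bits. The number of solutions of \eqref{eq:dual} always divides $|\Po_\ell^*|^r$. We can therefore list the distribution as a multiset in time $2^{O(\nu^\varepsilon)}$.

The hypergraph is regular. Indeed, each $z_i$ is uniform by the rank condition on $\Lambda_i$. By Lemma \ref{lem:info}, no nonzero tuple $(\alpha\circ\Lambda_1,\dots,\alpha\circ\Lambda_r)$ is supported on a single index. So, given the first two steps, each single $y_i$ is uniform.

\medskip\noindent
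{\bf\em Completeness.}
Let $P$ be as in Lemma \ref{lem:test}\,a), and fix a surjective additive map $\chi:\F\to\F_2^\kappa$. Put
\[
S=\{(z,y):\chi(y(P\circ z))=0\}.
\]
We have $P\circ z\ne0$ for all but a $D/Q$ fraction of the matrices $z$. Thus $\mu(S)\le1/q+D/Q\le2/q$.

Condition on the first two steps, and suppose that $P$ passes. By \eqref{eq:dual} with $\alpha=P\circ Y$, the $r$ values $\chi(y_i(P\circ z_i))$ sum to zero. They are uniformly distributed on a group, which therefore has at most $q^{r-1}$ elements. So they all vanish with probability at least $q^{-r+1}$. It follows that $\beta(S)\ge q^{-r+1/2}$.

\subsection{Sampling and decoding}

In this subsection $\Lambda$ is uniform in $\F^{u\times\ell}$. We write $\psi(x)=(-1)^{\mathrm{Tr}(x)}$, where $\mathrm{Tr}:\F\to\F_2$ is the trace.

\begin{lemma}\label{lem:sample}
If $\rho:\F^{m\times\ell}\to[0,1]$ has mean $\mu$, then $\Ex_Y\big|\Ex_\Lambda\,\rho(Y\Lambda)-\mu\big|$ is negligible.
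\end{lemma}
\begin{proof}
Write $Y=[Y_1\,|\,Y_0]$, where $Y_0$ has $\ell$ columns. Then $Y_0$ and the last column of $Y_1$ are uniform and independent. The last $\ell$ rows of $\Lambda$ form a matrix $\Gamma$ that is invertible except with negligible probability. Given an invertible $\Gamma$, we have $Y\Lambda=(Y_0+Y_1\Lambda')\Gamma$ with $\Lambda'$ uniform.

Let $\rho'(z)$ be the average of $\rho(z\Gamma)$ over all invertible $\Gamma$. This function also has mean $\mu$. Up to a negligible error, $\Ex_\Lambda\,\rho(Y\Lambda)$ equals
\[
\Ex_{\Lambda'}\,\rho'(Y_0+Y_1\Lambda')=\sum_{B\,:\,Y_1^TB=0}\widehat{\rho'}(B)\,\psi(\langle B,Y_0\rangle),
\]
where we used the Fourier expansion on $\F^{m\times\ell}$. The term $B=0$ is $\mu$. The sum of the other terms has mean square $\sum_{B\ne0}\widehat{\rho'}(B)^2\Pr[Y_1^TB=0]\le1/Q$.
\end{proof}

The next lemma is the usual list-decoding form of the low-degree test; compare \cite{AS}.

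\begin{lemma}\label{lem:list}
For every $f:\F^m\to\F$ there is a set $\Li_f\subseteq\Po_m$ of size at most $16/\zeta^2$ with the following property. Call $(x,x')\in(\F^m)^2$ \emph{exceptional} if some univariate polynomial of degree at most $D$ agrees with $a\mapsto f(x+ax')$ on at least a $\zeta$ fraction of $\F$, but is not of the form $a\mapsto P(x+ax')$ with $P\in\Li_f$. Then at most a $2\zeta$ fraction of all pairs is exceptional.
\end{lemma}
\begin{proof}
Let $\Li_f$ consist of the polynomials that agree with $f$ on at least a $\zeta^2/8$ fraction of $\F^m$. Distinct polynomials agree with each other on a negligible fraction, so inclusion-exclusion gives $|\Li_f|\le16/\zeta^2$. Let $B$ be the set of points at which $f$ agrees with some member of $\Li_f$. Define $f'$ to be $x_1^{D+1}$ on $B$, and $f$ elsewhere.

Suppose the claim fails. As $x'=0$ has negligible probability, at least a $\zeta$ fraction of all lines is exceptional. On such a line, the offending polynomial agrees with the members of $\Li_f$ in at most $D|\Li_f|$ points. It therefore agrees with $f'$ on at least a $\zeta/2$ fraction of the line.

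By Fact \ref{fact:ldt}, some $P\in\Po_m$ agrees with $f'$ on a $\zeta^2/2-\negl$ fraction of $\F^m$. It agrees with $x_1^{D+1}$ on a negligible fraction. So $P$ agrees with $f$ on at least $\zeta^2Q^m/8$ points outside $B$. Then $P\in\Li_f$, which contradicts the definition of $B$.
\end{proof}

\begin{lemma}\label{lem:decode}
Suppose the formula is unsatisfiable. Let $G:\F^{m\times\ell}\to\Po_\ell$ be any table and let $\eta>0$. With probability at least $1-50\zeta/\eta$ over $(Y,\A)$, every nonzero $\alpha\in\A$ satisfies
\[
\Pr_\Lambda[\alpha\circ\Lambda=G(Y\Lambda)]<\eta .
\]
\end{lemma}
\begin{proof}
We may assume $\eta\ge4\zeta$. Write $\Lambda=[v\,|\,\Lambda^\circ]$, where $v$ is a column, and put $z^\circ=Y\Lambda^\circ$. Define $f_{z^\circ}:\F^m\to\F$ by letting $f_{z^\circ}(x)$ be the value of the polynomial $G([x\,|\,z^\circ])$ at the first unit vector. If $\alpha\circ\Lambda=G(Y\Lambda)$, then $\alpha(v)=f_{z^\circ}(Yv)$.

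Call $(Y,\A,\Lambda^\circ)$ \emph{suspicious} if some nonzero $\alpha\in\A$ agrees with $f_{z^\circ}\circ Y$ on at least a $2\zeta$ fraction of $\F^u$. If the conclusion of the lemma fails for $(Y,\A)$, then by averaging at least an $\eta/2$ fraction of the choices of $\Lambda^\circ$ gives a suspicious triple. So it suffices to show that a random triple is suspicious with probability at most $25\zeta$.

Fix a suspicious triple and a witness $\alpha$, and write $f=f_{z^\circ}$. We claim that one of the following holds.
\begin{itemize}
\item[(i)] Some nonzero $P\in\Li_f$ passes the test.
\item[(ii)] For uniform $v,v'\in\F^u$, the pair $(Yv,Yv')$ is exceptional for $f$ with probability at least $1/2$.
\end{itemize}
If $\alpha=P\circ Y$ for some $P\in\Li_f$, then (i) holds. Otherwise, except with negligible probability, $\alpha(v)\ne P(Yv)$ for all $P\in\Li_f$. The points $v+av'$, $a\in\F$, are uniform and pairwise independent. By Chebyshev's inequality, $\alpha$ agrees with $f\circ Y$ on at least a $\zeta$ fraction of them, except with negligible probability. The polynomial $a\mapsto\alpha(v+av')$ then shows that $(Yv,Yv')$ is exceptional, and (ii) holds.

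Now let everything be random. Except with negligible probability, the last $\ell+1$ rows of $[\Lambda^\circ\,|\,v\,|\,v']$ form an invertible matrix. In that case $z^\circ$, $Yv$ and $Yv'$ are uniform, mutually independent, and independent of the random choices of the test. By Lemma \ref{lem:test}\,b) and a union bound, (i) has probability at most $(16/\zeta^2)\zeta^3+\negl$. By Lemma \ref{lem:list} and Markov's inequality, (ii) has probability at most $4\zeta+\negl$. The sum is at most $25\zeta$.
\end{proof}

\subsection{Soundness}

Suppose the formula is unsatisfiable, and let $S\subseteq V$. For each $z$, expand the indicator of $S$ as
\[
\mathbf 1_S(z,y)=\sum_{p\in\Po_\ell}\hat S_z(p)\,\psi(y(p)),\qquad\mbox{where }\sum_p\hat S_z(p)^2\le1 .
\]
The character $\psi(\sum_iy_i(p_i))$ is trivial on the solution space of \eqref{eq:dual} exactly when $(p_i)_i=(\alpha\circ\Lambda_i)_i$ for some $\alpha\in\A$. This $\alpha$ is unique by Lemma \ref{lem:info}. Hence
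\begin{equation}\label{eq:fourier}
\beta(S)=\Ex\ \sum_{\alpha\in\A}\ \prod_{i=1}^r\hat S_{z_i}(\alpha\circ\Lambda_i).
\end{equation}

\paragraph{Step 1: The term $\alpha=0$.}
The function $\rho(z)=\hat S_z(0)$ takes values in $[0,1]$ and has mean $\mu(S)$. At a negligible cost we may take the $\Lambda_i$ to be independent and uniform. The term is then $\Ex_Y[(\Ex_\Lambda\,\rho(Y\Lambda))^r]$, which is $\mu(S)^r+\negl$ by Lemma \ref{lem:sample}.

\paragraph{Step 2: Terms with a small coefficient.}
Fix an index $i$, and split the other $2D+2$ indices into two sets of size $D+1$. By Lemma \ref{lem:info}, $\alpha$ is determined by its restrictions in either set. So the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:cs}
\sum_{\alpha\in\A}\ \prod_{i'\ne i}\big|\hat S_{z_{i'}}(\alpha\circ\Lambda_{i'})\big|\le1 .
\end{equation}
Put $R=q^{4r}$ and $\mathcal B(z)=\{p:|\hat S_z(p)|\ge R^{-1/2}\}$. Then $|\mathcal B(z)|\le R$. By \eqref{eq:cs}, the terms of \eqref{eq:fourier} in which $\alpha\circ\Lambda_i\notin\mathcal B(z_i)$ for some $i$ contribute at most $rR^{-1/2}$ in absolute value.

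\paragraph{Step 3: The remaining terms.}
By \eqref{eq:cs}, the remaining terms contribute at most the probability of the following event $\Omega$: some nonzero $\alpha\in\A$ has $\alpha\circ\Lambda_i\in\mathcal B(z_i)$ for all $i$.

Choose tables $G_1,\dots,G_R$ with $\mathcal B(z)\subseteq\{G_1(z),\dots,G_R(z)\}$ for all $z$, and apply Lemma \ref{lem:decode} to each of them with $\eta=R^{-D-3}$. Since $\zeta=R^{-r}$ and $r\ge D+5$, the total failure probability is at most $50\zeta R^{D+4}\le50/R$. If no failure occurs, every nonzero $\alpha\in\A$ satisfies
\begin{equation}\label{eq:rare}
\Pr_\Lambda[\alpha\circ\Lambda\in\mathcal B(Y\Lambda)]\le R^{-D-2}.
\end{equation}

Again take the $\Lambda_i$ to be independent and uniform, at a negligible cost. Reveal $Y$, $\A$ and $\Lambda_1,\dots,\Lambda_{D+1}$. Except with negligible probability, Lemma \ref{lem:info} leaves at most $R^{D+1}$ candidates for the witness $\alpha$ of $\Omega$. Now reveal $\Lambda_r$, and apply \eqref{eq:rare} to each candidate. This gives $\Pr[\Omega]\le51/R+\negl$.

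\medskip
Adding up the three steps, and using $q\ge2$ and $r\ge9$, we obtain for large $\nu$
\[
\beta(S)\le\mu(S)^r+rq^{-2r}+51q^{-4r}+\negl\le\mu(S)^r+q^{-r}.
\]
This proves Theorem \ref{thm:pcp}. \hfill$\square$

\section{Approximability of Priority and Demand MultiCut}

\subsection{Hardness: Proof of Theorem \ref{thm:main}}

By assumption, there is an $\varepsilon\in(0,1)$ such that 3SAT cannot be decided in time $2^{O(\nu^\varepsilon)}$. Fix a constant $C\ge1$. We rule out algorithms that run in time $2^{O(\log^CN)}$ on inputs of length $N$. Polynomial time is the case $C=1$.

\medskip\noindent
{\bf\em Priority multicut.}
Apply Theorem \ref{thm:pcp} with $\varepsilon/(3C)$ in place of $\varepsilon$, and let $r$ be the resulting arity. Let $K$ be the largest power of two with $K^{4r^2}\le\sqrt{\log\nu}$. Put
\[
q=K^{4r},\qquad p=2/q,\qquad k=q^{r-1/2}\log K,
\]
and feed the hypergraph into Theorem \ref{thm:red}.

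If the formula is satisfiable, some $S$ has $\mu(S)\le p$ and $\beta(S)\ge(\log K)/k\ge(\ln K)/k$. Thus $\opt\le2$. If it is unsatisfiable, every $S$ with $\mu(S)\le Kp$ has
\[
4k\,\beta(S)\le4k\big((2K/q)^r+q^{-r}\big)=4q^{-1/2}(2^rq^{1/4}+1)\log K\le1
\]
once $\nu$ is large. Thus $\opt\ge K/4$.

Since $k\le q^r\le\sqrt{\log\nu}$, we have $(34r)^{2k}=\nu^{o(1)}$. The instance is therefore built in time at most $2^{\nu^{\varepsilon/(2C)}}$ for large $\nu$. In particular $\log\log n\le\log\nu$. The gap between the two cases is $K/8=\Omega((\log\nu)^{1/(8r^2)})$, which exceeds $(\log\log n)^\theta$ for $\theta=1/(9r^2)$. An algorithm with this ratio and the above running time would decide 3SAT in time $2^{O(\nu^{\varepsilon})}$, a contradiction.

\medskip\noindent
{\bf\em Binary trees.}
At each state of an internal node of $\D$, insert a balanced binary tree with $|V|+1$ leaves, and hang one symbol edge from each leaf. Give the new edges supply $0$ and any positive cost. The optimum does not change. If $\D$ has $I$ internal nodes, the tree has $(|V|+1)^I$ leaves. Each root-leaf path has at most $I\lceil\log(|V|+1)\rceil=O(\log n)$ branching vertices.

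\medskip\noindent
{\bf\em Demand MultiCut.}
We use the standard encoding of priorities by geometrically growing supplies. Scale the costs to positive integers, and let $\Gamma=1+\sum_jc_j$. Replace each supply $s_j$ by $\Gamma^{s_j}$, and give request $i$ the demand $\Gamma^{\pi_i}$. These numbers have polynomial length. Every priority solution is a feasible 0,1-solution of the new instance.

Conversely, let $x\ge0$ be integral and meet all demands, with no upper bounds imposed. If $c^Tx\ge\Gamma$, then buying every edge once is a cheaper priority solution. Otherwise $\sum_jx_j<\Gamma$, and the edges with $s_j<\pi_i$ supply less than $\Gamma^{\pi_i}$ to request $i$. So the support of $x$ is a priority solution of cost at most $c^Tx$. The two instances thus have the same optimum, with or without upper bounds. \hfill$\square$

\subsection{An approximation algorithm: Proof of Theorem \ref{thm:alg}}

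By \cite[Theorem 1]{CGK}, a CCIP has a $(24\gamma+8\omega)$-approximation if the LPs of the underlying 0,1-CIP and of its priority versions can be rounded with losses $\gamma$ and $\omega$. Here $\gamma=1$. So it suffices to round a fractional solution $x$ of priority multicut with loss $O(\log\log n)$. We sample and then repair, in the spirit of \cite{Va,CGKS}. We may assume $n\ge16$.

Take a centroid decomposition of $T$. Each edge $e$ lies in $O(\log n)$ of its components. For the centroid $t$ of such a component, consider the path that starts at $t$ and ends with the edge $e$. Sort its edges by non-increasing supply. Let $R_t(e)$ be the shortest prefix of this list with $x$-mass at least $1/4$, if there is one.

Sample each edge $e$ independently with probability $\min\{1,8x_e\ln\ln n\}$. A given set $R_t(e)$ is missed with probability at most $(\ln n)^{-2}$. Call $e$ \emph{bad} if one of its sets $R_t(e)$ is missed. This has probability $O(1/\log n)$.

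Consider a request that the sample does not cover. Let $t$ be the first centroid removed from its path, so that the path lies in the component of $t$. On one side of $t$, the edges that cover the request have mass at least $1/2$. Walk along these edges away from $t$. Once their accumulated mass, including the current edge $e$, reaches $1/4$, the set $R_t(e)$ consists of edges that cover the request. So $e$ is bad, and such edges have total mass at least $1/4$.

Hence $4x$, restricted to the bad edges, fractionally covers all remaining requests. Its expected cost is $O(c^Tx/\log n)$. There are $O(n^3)$ distinct covering constraints, so the greedy algorithm rounds it with loss $O(\log n)$. Together with the sample, the expected cost is $O(\log\log n)\cdot c^Tx$. \hfill$\square$

\section{Concluding Remarks}

The integrality gap of a 0,1-CIP does not determine, up to a constant, how well its column-restricted version can be approximated. The dividing line runs through the TU matrices. Tree cover matrices admit a constant factor \cite{CGKS}, while for their transposes the best ratio is $(\log\log n)^{\Theta(1)}$ under our assumption.

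Three questions remain. First, our assumption is stronger than $\mathrm{P}\ne\mathrm{NP}$. The reduction of Theorem \ref{thm:red} is polynomial for constant $r$ and $k$, so a polynomial-time version of Theorem \ref{thm:pcp}, for one arity and every constant $q$, would give NP-hardness for every constant factor. Second, our exponent $\theta$ is small, and we do not know whether it can be taken arbitrarily close to $1$. Third, our instances use non-uniform costs and exponentially large supplies. We leave open whether the conjecture of \cite{CGK} holds for TU matrices when the costs are uniform or the supplies are polynomially bounded.

\end{document}
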